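\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sd}{\mathbb{S}^{d-1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Vol}{\operatorname{Vol}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
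\newtheorem{assump}{Assumption}

\begin{document}

\title{A phase transition for mode localization in the random coefficients model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the random coefficients model with intercept, modes of the coefficient density can be localized at a polynomial rate if the regressors have Cauchy tails. We determine when this remains possible for Gaussian and for bounded regressors. The density of the $d$ coefficients is bounded and compactly supported and has a well separated global mode. Near the mode its drop lies between $u$ and $\kappa u$, where $u$ is continuous, even, positive and homogeneous of degree $s$, and $\kappa>1$. No smoothness is imposed on the density. With direct observations the ratio $\kappa$ only affects constants. Here it decides the rate. For Gaussian regressors and $u(\bb)=\|A\bb\|^s$, $0<s\le2$, the minimax rate is $n^{-1/(2s+2d-1)}$ if $\kappa<2^{1-s/2}$ and $(\log n)^{-3/2}$ otherwise. No design allows a faster rate than the first one. For regressors whose density is bounded from below on a bounded convex support, and for every $u$, the same polynomial rate holds below a threshold given by a best approximation problem, and the rate is $1/\log n$ above it. For $u(\bb)=\|A\bb\|^s$ this polynomial regime is nonempty exactly if $s$ is not an even integer. Finally, a single estimator attains the polynomial rate at all asymptotically elliptical modes of order $s<2$, provided the design density is bounded from below on some known ball.
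\end{abstract}

\paragraph{Keywords:} Mode estimation; minimax lower bounds; phase transition; limited angle tomography; Radon transform; multiscale methods.

\section{Introduction}

We consider the random coefficients model with intercept. The data are $n$ i.i.d.\ pairs $(\bX_i,Y_i)$ with regressors $\bX_i=(X_{i,2},\ldots,X_{i,d})$, $d\ge2$, and
\begin{equation}\label{model}
Y_i=\beta_{i,1}+\beta_{i,2}X_{i,2}+\ldots+\beta_{i,d}X_{i,d},\qquad i=1,\ldots,n.
\end{equation}
The coefficient vectors $\bbeta_i$ are unobserved, independent of the regressors, and have an unknown density $f$ on $\R^d$. The task is to locate the global mode $\bb_0$ of $f$, which describes the most common type of individual in the population.

Dunker et al.\ (2019) constructed multiscale tests that localize modes at the rate $(\log n/n)^{1/(2d+3)}$. In model \eqref{model} their theory requires Cauchy distributed regressors. In applications the regressors are usually light-tailed or bounded, and recovering $f$ is then severely ill-posed. Their simulations nevertheless find a mode under Gaussian and uniform designs. We ask for which modes a polynomial rate survives under such designs.

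We assume that $f$ is bounded and compactly supported, stays away from its maximum outside a neighborhood of $\bb_0$, and satisfies in this neighborhood
\begin{equation}\label{sandwich}
u(\bb-\bb_0)\le f(\bb_0)-f(\bb)\le\kappa\,u(\bb-\bb_0).
\end{equation}
Here $\kappa>1$, and the profile $u$ is continuous, even, positive and homogeneous of degree $s$. Smooth nondegenerate modes have $s=2$ and conical modes have $s=1$. Conditions of this form are standard. If the $\bbeta_i$ are observed directly, the rate $n^{-1/(2s+d)}$ is attained whatever the value of $\kappa$ (Arias-Castro et al., 2022).

In model \eqref{model} the rate depends on $\kappa$ discontinuously. For nondegenerate Gaussian regressors and $u(\bb)=\|A\bb\|^s$ with $A$ invertible and $0<s\le2$, we prove that the minimax rate is
\[
n^{-1/(2s+2d-1)}\quad\text{if }\kappa<2^{1-s/2},
\qquad\qquad
(\log n)^{-3/2}\quad\text{if }\kappa\ge2^{1-s/2}.
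\]
No design permits a faster rate than the first one. For a conical mode, Gaussian regressors therefore give the best possible rate as long as $\kappa<\sqrt2$, and only a logarithmic rate from $\kappa=\sqrt2$ on. For a smooth mode the rate is always logarithmic. All lower bounds assume that the neighborhood is small enough and the bound on $f$ is large enough.

The threshold has a simple source. Of two points, one of which is the mode, pick the one at which $f$ has the more negative second difference in the direction of the intercept, with a lag matched to their distance. This rule is always correct if $\kappa<2^{1-s/2}$, and it can be approximated using regressors of bounded size. If $\kappa\ge2^{1-s/2}$, the mode can be moved within the class by adding a function of one slope alone. Only very large regressors reveal such a change.

For regressors whose density is bounded from below on a bounded convex support, we prove a dichotomy for every profile. The rate is $n^{-1/(2s+2d-1)}$ below a threshold $\kappa^*$ and $1/\log n$ above it, and we characterize the profiles with $\kappa^*>1$. We also construct an estimator that adapts to elliptical modes of unknown shape and unknown order $s<2$.

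Let us summarize the related literature. Estimation of $f$ under heavy-tailed designs goes back to Beran et al.\ (1996) and Hoderlein et al.\ (2010). For one regressor with polynomial tails, Holzmann and Meister (2020) found pointwise minimax rates whose exponent tends to zero as the tails become lighter. Hohmann and Holzmann (2016) proved logarithmic minimax rates in limited angle tomography. For bounded regressors, Gaillac and Gautier (2022) obtained logarithmic rates under finite smoothness and polynomial rates for supersmooth densities. Dunker et al.\ (2021) derived rates under source conditions. These works estimate the density, and their polynomial rates for bounded regressors come from strong smoothness. Ours come from the lack of smoothness at the mode. The principle that limited angle data reveal the singularities in the observed directions is due to Quinto (1993). It does not settle our problem, since \eqref{sandwich} allows $f$ to be singular everywhere. We are not aware of an earlier result in which the rate for the mode depends on $\kappa$.

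Several tools are borrowed. Band-pass functionals were used to locate singularities by Goldenshluger et al.\ (2006). The coarse-to-fine search follows Arias-Castro et al.\ (2022), and estimation by pairwise tests follows Birg\'e (2006). The duality between tests and hardest pairs is in the spirit of Donoho and Liu (1991) and Goldenshluger et al.\ (2015). Local polynomial weights replace the inverse design density, as in Holzmann and Meister (2024). The pilot estimator extrapolates a characteristic function by polynomials, as in Meister (2007).

Section \ref{sec:angle} relates the model to limited angle tomography. Section \ref{sec:main} contains the assumptions, the minimax rates and the estimators. Section \ref{sec:cons} draws the consequences for the setting of Dunker et al.\ (2019). The proofs are given in the appendices.

{\it Notation:} Vectors are bold, $\|\cdot\|$ is the Euclidean norm and $\be_1,\ldots,\be_d$ is the standard basis. The closed ball with center $\bz$ and radius $r$ is $B_r(\bz)$, and $B_r=B_r(\mathbf 0)$. For $\bx\in\R^{d-1}$ put $\widetilde\bx=(1,\bx)$, and write $\bxi=(\xi_1,\bxi')$ for $\bxi\in\R^d$. The Fourier transform is $\F\psi(\bxi)=\int e^{-i\langle\bxi,\bb\rangle}\psi(\bb)\,d\bb$. Integrable functions are identified with signed measures $\mu=\mu^+-\mu^-$. We fix an even Schwartz probability density $\varphi$ with $\varphi(\mathbf 0)>0$ and $\F\varphi$ supported in $B_1$, and set $\varphi_h=h^{-d}\varphi(\cdot/h)$. Constants, including those in $\lesssim$, may depend on the class, the design and the test functions, but not on $n$, $h$ or $f$.

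\section{The random coefficients model as a limited angle problem}\label{sec:angle}

Let $Rf(y,\btheta)$ be the integral of $f$ over the hyperplane $\{\bb:\langle\bb,\btheta\rangle=y\}$, $\btheta\in\sd$. Given $\bX_1=\bx$, the variable $Y_1/\|\widetilde\bx\|$ has density $Rf(\cdot,\widetilde\bx/\|\widetilde\bx\|)$. Equivalently,
\begin{equation}\label{slice}
\E\big[e^{-i\tau Y_1}\mid\bX_1=\bx\big]=\F f(\tau\widetilde\bx).
\end{equation}
Regressors in an open set $\X\subset\R^{d-1}$ thus give direct access to $\F f$ on the open double cone
\[
\cC=\{\tau\widetilde\bx:\ \tau\ne0,\ \bx\in\X\}.
\]
Even for $\X=\R^{d-1}$ this cone misses the hyperplane $\{\xi_1=0\}$.

We call a real function $\psi$ \emph{visible} if $\F\psi$ is smooth with compact support in $\cC$. A family of visible functions is \emph{bounded} if their Fourier transforms are supported in one compact subset of $\cC$ and are bounded in every $C^k$-norm. Fourier inversion and the substitution $\bxi=\tau\widetilde\bx$ give
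\begin{equation}\label{inv}
\psi(\bb)=\int k_\psi(\langle\bb,\widetilde\bx\rangle,\bx)\,d\bx,\qquad
k_\psi(y,\bx)=\frac1{(2\pi)^d}\int_\R|\tau|^{d-1}\F\psi(\tau\widetilde\bx)e^{i\tau y}\,d\tau.
\end{equation}
For visible $\psi$, the kernel $k_\psi$ is a real Schwartz function which vanishes for $\bx$ outside a compact subset of $\X$.

Visible functions annihilate polynomials. They cannot measure the value or the slope of $f$, so the tests for local increases in Dunker et al.\ (2019) have no visible counterpart. We compare candidate locations instead.

\section{Localization of modes}\label{sec:main}

\subsection{Comparing two candidate modes}

A \emph{profile of order} $s>0$ is a continuous even function $u$ on $\R^d$ which is positive off the origin and satisfies $u(r\bb)=r^su(\bb)$ for $r>0$. Its minimum and maximum on $\sd$ are $\underline u$ and $\overline u$. We call $u$ \emph{elliptical} if $u(\bb)=\|A\bb\|^s$ for an invertible matrix $A$. Fix $\rho,M>0$.

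\begin{assump}\label{ass:f}
The density $f$ is bounded by $M$ and vanishes outside $B_1$. There is a point $\bb_0$ such that \eqref{sandwich} holds on $B_\rho(\bb_0)$ and $f(\bb_0)-f(\bb)\ge\underline u\rho^s$ outside $B_\rho(\bb_0)$.
\end{assump}

The class of these densities is denoted by $\M(u,\kappa)$. To decide whether the mode is $\bt+h\bv$ or $\bt-h\bv$ we use the sign of
\[
I_{\bt,h}(\psi)=\int\psi(\bb)f(\bt+h\bb)\,d\bb .
\]
The worst case over the class is described by the margin
\[
J_\kappa(\mu,\bv)=\int u(\bb-\bv)\,(\mu^--\kappa\mu^+)(d\bb).
\]

\begin{lem}\label{lem:margin}
Let $\Psi$ be a bounded family of visible functions. There is a constant $C$ such that
\[
I_{\bt,h}(\psi)\ge h^sJ_\kappa(\psi,\bv)-Ch^{s+1}
\]
whenever $\psi\in\Psi$, $0<h\le1$, $\bv\in B_2$, and $f\in\M(u,\kappa)$ has its mode at $\bt+h\bv$.
\end{lem}

\subsection{Assumptions on the design}

\begin{assump}\label{ass:X}
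The set $\X\subset\R^{d-1}$ is open and nonempty. For every compact $K\subset\X$ there is $c_K>0$ such that $\P(\bX_1\in E)\ge c_K\Vol(E)$ for all Borel sets $E\subset K$.
\end{assump}

The design density need not be known, smooth or bounded. In view of \eqref{inv}, we estimate $I_{\bt,h}(\psi)$ by
\[
T_{\bt,h}(\psi)=\frac1{h^d}\sum_{i=1}^nw_i\,k_\psi\Big(\frac{Y_i-\langle\bt,\widetilde\bX_i\rangle}h,\bX_i\Big).
\]

\begin{lem}\label{lem:T}
Work under Assumption \ref{ass:X} and let $\Psi$ be a bounded family of visible functions. There are weights $w_i$ and events $\Omega_n$, both determined by $\bX_1,\ldots,\bX_n$, such that $\P(\Omega_n)\to1$ and, on $\Omega_n$,
\[
\E\big[(T_{\bt,h}(\psi)-I_{\bt,h}(\psi))^2\mid\bX_1,\ldots,\bX_n\big]\lesssim\frac1{nh^{2d-1}}.
\]
The bound is uniform over $\psi\in\Psi$, $\bt\in B_2$, $n^{-1/(2d-1)}\le h\le1$ and all densities $f\le M$ that vanish outside $B_1$.
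\end{lem}

\subsection{Minimax rates}

The design distribution is fixed as $n\to\infty$. A sequence $a_n$ is \emph{attainable} on $\M(u,\kappa)$ if some estimator $\widehat\bb$ satisfies
\[
\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{f\in\M(u,\kappa)}\P_f\big(\|\widehat\bb-\bb_0\|>Ca_n\big)=0.
\]
It is a \emph{lower bound} if, for some $c>0$,
\[
\liminf_{n\to\infty}\inf_{\widehat\bb}\sup_{f\in\M(u,\kappa)}\P_f\big(\|\widehat\bb-\bb_0\|\ge ca_n\big)\ge\tfrac14,
\]
where the estimators may depend on the class and the design distribution. It is the \emph{minimax rate} if both hold. Our attainability statements hold for all $\rho$ and $M$. Lower bounds and non-attainability statements assume $M\ge M_0(d)$ and $\rho\le\rho_0(u,\kappa)$, with the constants given in Appendix \ref{app:lower}. Put
\[
h_n=n^{-1/(2s+2d-1)}.
\]
This rate serves as the benchmark.

\begin{prop}\label{prop:all}
For every design distribution, every profile of order $s$ and every $\kappa>1$, the sequence $h_n$ is a lower bound.
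\end{prop}

The first main result concerns regressors with full support.

\begin{thm}\label{thm:gauss}
Let $u$ be elliptical of order $0<s\le2$ and let $\kappa>1$.
\begin{enumerate}
\item[(i)] If $\kappa<2^{1-s/2}$ and Assumption \ref{ass:X} holds with $\X=\R^{d-1}$, the minimax rate is $h_n$.
\item[(ii)] If $\kappa\ge2^{1-s/2}$ and $L_n\ge1$ satisfies $n\P(|X_{1,2}|>L_n)\to0$, then $1/(L_n\log n)$ is a lower bound.
\item[(iii)] If $\kappa\ge2^{1-s/2}$ and $\bX_1$ is Gaussian with positive definite covariance matrix, the minimax rate is $(\log n)^{-3/2}$.
\end{enumerate}
\end{thm}

By part (ii), a single regressor with finite moments of all orders excludes every polynomial rate once $\kappa\ge2^{1-s/2}$.

Now let $\X$ be open, bounded and convex. Let $\cG$ be the linear span of the waves $\bb\mapsto\sin\langle\bxi,\bb\rangle$ with $\bxi\notin\overline\cC$. For $\bv\in\sd$ define
\[
D_\bv=u(\cdot-\bv)-u(\cdot+\bv),\qquad S_\bv=u(\cdot-\bv)+u(\cdot+\bv),
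\]
and
\begin{equation}\label{kstar}
\Delta_\bv=\inf_{g\in\cG}\sup_{\bb\in\R^d}\frac{|D_\bv(\bb)-g(\bb)|}{S_\bv(\bb)},\qquad
\Delta=\inf_{\bv\in\sd}\Delta_\bv,\qquad
\kappa^*=\frac{1+\Delta}{1-\Delta}.
\end{equation}
Thus $\Delta$ is the smallest relative error with which unobserved frequencies can imitate a shift of the profile.

\begin{thm}\label{thm:bdd}
Suppose that Assumption \ref{ass:X} holds with a bounded convex set $\X$ and that $\P(\bX_1\in\overline\X)=1$. For every profile $u$ of order $s>0$ we have $1\le\kappa^*<\infty$, and the following holds.
\begin{enumerate}
\item[(i)] If $1<\kappa<\kappa^*$, the minimax rate is $h_n$.
\item[(ii)] If $\kappa>\kappa^*$, the minimax rate is $1/\log n$.
\item[(iii)] If $\kappa=\kappa^*>1$, then $h_n$ is not attainable.
\end{enumerate}
\end{thm}

The next result says when the polynomial regime is nonempty. Derivatives and Fourier transforms of $u$ are taken in the sense of tempered distributions.

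\begin{thm}\label{thm:kstar}
Let $\X$ be nonempty, open, bounded and convex.
\begin{enumerate}
\item[(i)] We have $\kappa^*>1$ if and only if there is no $\bv\in\sd$ for which $\F(\partial_\bv u)$ vanishes on $\cC$.
\item[(ii)] For elliptical $u$ we have $\kappa^*>1$ if and only if $s$ is not an even integer. For a profile of the form $u(\bb)=u_1(b_1)+u_2(\bb')$ we have $\kappa^*=1$.
\item[(iii)] For elliptical $u$ with $s<2$ we have $\kappa^*\le2^{1-s/2}$. If $\X$ is the open ball of radius $L$ around the origin, then $\kappa^*\to2^{1-s/2}$ as $L\to\infty$.
\end{enumerate}
\end{thm}

\subsection{Construction of the estimators}\label{sec:constr}

All estimators start from a pilot with a logarithmic rate.

\begin{lem}\label{lem:pilot}
Let $\bx_0\in\R^{d-1}$ and $1\lesssim L_n\lesssim\log n$. Suppose that, for large $n$, $\P(\bX_1\in E)\ge n^{-1/4}\Vol(E)$ for all Borel sets $E\subset B_{L_n}(\bx_0)$. There is an estimator $\bz_0$, depending only on $\bx_0$ and $L_n$, such that for every class $\M(u,\kappa)$ and some constant $C$,
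\[
\sup_{f\in\M(u,\kappa)}\P_f\big(\|\bz_0-\bb_0\|>C/(L_n\log n)\big)\to0.
\]
\end{lem}

Under Assumption \ref{ass:X} we use the pilot for a fixed ball in $\X$. Put $r_j=2^{-j}(\log n)^{-1/2}$ and let $j_n$ be the largest $j$ with $r_j\ge8n^{-1/(2d-1)}$. For $j=0,\ldots,j_n$ we update $\bz_j$ to $\bz_{j+1}$ by one of two rules, and we return $\widehat\bb=\bz_{j_n+1}$.

{\bf Pairwise comparisons.} Let $(\psi_\bv)_{\bv\in\sd}$ be a bounded family of visible functions with $\psi_{-\bv}=-\psi_\bv$. For $h>0$ we say that $\bt+h\bv$ \emph{beats} $\bt-h\bv$ if $T_{\bt,h}(\psi_\bv)>0$. No two points beat each other. Given $\ve\in(0,1]$, the candidates at stage $j$ are the points of the lattice $\ve r_j(4\sqrt d)^{-1}\mathbb Z^d$ in $B_{2r_j}(\bz_j)$. Let $\bz_{j+1}$ be the lexicographically first candidate that beats all candidates at distance at least $r_j/4$ from it. If there is none, put $\bz_{j+1}=\bz_j$.

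\begin{lem}\label{lem:pair}
Work under Assumption \ref{ass:X}. If $\inf_{\bv\in\sd}J_\kappa(\psi_\bv,\bv)>0$ and $\ve$ is small enough, this estimator attains $h_n$ on $\M(u,\kappa)$.
\end{lem}

Suitable families exist all the way up to the thresholds, but they depend on $u$ and $\kappa$. The second rule needs no such knowledge.

{\bf Tracking a maximum through the scales.} Fix an even visible function $\psi_0\ne0$ with $\F\psi_0\ge0$. Let $\bz_{j+1}$ be the lexicographically first maximizer of $\bt\mapsto T_{\bt,r_j}(\psi_0)$ on $B_{r_j}(\bz_j)$.

\begin{thm}\label{thm:adapt}
Work under Assumption \ref{ass:X}. For every elliptical profile $u$ of order $0<s<2$ there is $\kappa>1$ such that the tracking estimator attains the minimax rate $h_n$ on $\M(u,\kappa)$.

In particular, let $f$ be a bounded density that vanishes outside $B_1$ and satisfies $\sup_{\bb\notin B_r(\bb_0)}f(\bb)<f(\bb_0)$ for all $r>0$. If
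\[
f(\bb_0)-f(\bb)=(1+o(1))\,\|A(\bb-\bb_0)\|^s\quad\text{as }\bb\to\bb_0
\]
with unknown $s\in(0,2)$ and unknown invertible $A$, then $\|\widehat\bb-\bb_0\|=O_\P(h_n)$.
\end{thm}

\section{Consequences for radial modes}\label{sec:cons}

The mode detection theorem of Dunker et al.\ (2019) assumes a local representation $f(\bb)=(1+g(\bb))\,r(\|\bb-\bb_0\|)$ with $g(\bb_0)=0$ and $\nabla g(\bb)=o(\|\bb-\bb_0\|)$. Suppose that $\bb_0$ is a well separated global mode and that $r(0)-r(h)\sim ch^s$ with $s\le2$. Then $f(\bb_0)-f(\bb)\sim c\|\bb-\bb_0\|^s$.

If $s<2$, the Cauchy assumption is not needed for localization. Theorem \ref{thm:adapt} gives the rate $h_n$ for Gaussian and uniform regressors, without a logarithmic factor. This rate is faster than $n^{-1/(2d+3)}$.

If $s=2$, the Cauchy design cannot be replaced by a Gaussian or uniform one. The minimax rates are then $(\log n)^{-3/2}$ and $1/\log n$, however close $\kappa$ is to one. For $u(\bb)=c\|\bb\|^2$, the densities used in these lower bounds are infinitely differentiable, and their Hessians at the mode are negative multiples of the identity. Each of them therefore has the representation above.

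Sharpness alone does not suffice. For $d=2$ and a uniform regressor, the profile $(b_1^2+b_2^2)^{1/2}$ has minimax rate $n^{-1/5}$ for $\kappa$ close to one. The profile $|b_1|+|b_2|$ has minimax rate $1/\log n$ for every $\kappa>1$.

Our results concern the location of the global mode. They do not provide a test for the existence of a mode. They are asymptotic, and we do not track the constants. For bounded designs we leave open a closed form for $\kappa^*$ and the exact rate at $\kappa=\kappa^*$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arias-Castro, E., Qiao, W., and Zheng, L. (2022). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. {\em Electron. J. Stat.}, 16. arXiv:2104.07870.
\item Beran, R., Feuerverger, A., and Hall, P. (1996). On nonparametric estimation of intercept and slope distributions in random coefficient regression. {\em Ann. Statist.}, 24:2569--2592.
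\item Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 42:273--325.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. {\em Ann. Statist.}, 19:633--667.
\item Dunker, F., Eckle, K., Proksch, K., and Schmidt-Hieber, J. (2019). Tests for qualitative features in the random coefficients model. {\em Electron. J. Stat.}, 13:2257--2306. arXiv:1704.01066.
\item Dunker, F., Mendoza, E., and Reale, M. (2021). Regularized maximum likelihood estimation for the random coefficients model. arXiv:2104.08402.
\item Gaillac, C. and Gautier, E. (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. {\em Bernoulli}, 28:504--524.
\item Gel'fand, I. M. and Shilov, G. E. (1964). {\em Generalized Functions}, Vol.\ 1. Academic Press.
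\item Goldenshluger, A., Juditsky, A., and Nemirovski, A. (2015). Hypothesis testing by convex optimization. {\em Electron. J. Stat.}, 9:1645--1712.
\item Goldenshluger, A., Tsybakov, A., and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. {\em Ann. Statist.}, 34:350--372.
\item Hoderlein, S., Klemel\"a, J., and Mammen, E. (2010). Analyzing the random coefficient model nonparametrically. {\em Econometric Theory}, 26:804--837.
\item Hohmann, D. and Holzmann, H. (2016). Weighted angle Radon transform: convergence rates and efficient estimation. {\em Statist. Sinica}, 26:157--175.
\item Holzmann, H. and Meister, A. (2020). Rate-optimal nonparametric estimation for random coefficient regression models. {\em Bernoulli}, 26:2790--2814.
\item Holzmann, H. and Meister, A. (2024). Multivariate root-$n$-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.
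\item H\"ormander, L. (1990). {\em The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.
\item Meister, A. (2007). Deconvolving compactly supported densities. {\em Math. Methods Statist.}, 16:63--76.
\item Quinto, E. T. (1993). Singularities of the X-ray transform and limited data tomography in $\R^2$ and $\R^3$. {\em SIAM J. Math. Anal.}, 24:1215--1225.
\item Tsybakov, A. B. (2009). {\em Introduction to Nonparametric Estimation}. Springer.
\item Zygmund, A. (2002). {\em Trigonometric Series}, 3rd ed. Cambridge University Press.
\end{list}

\appendix

\section{Linear statistics and the pilot estimator}

Throughout the proofs, $n$ is sufficiently large.

\begin{proof}[Proof of Lemma \ref{lem:T}]
Choose a compact set $K\subset\X$ such that $k_\psi(\cdot,\bx)=0$ for $\bx\notin K$ and $\psi\in\Psi$. We first construct weights which satisfy, on $\Omega_n$,
\begin{equation}\label{cub}
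\max_i|w_i|\lesssim n^{-1},\qquad
\Big|\sum_iw_iG(\bX_i)-\int G\Big|\lesssim n^{-3}\|G\|_{C^{3d}}
\end{equation}
for all $G\in C^{3d}(\R^{d-1})$ supported in $K$.

Take a tensor grid of $(3d)^{d-1}$ nodes in $(0,1)^{d-1}$. Interpolation at these nodes by polynomials of degree less than $3d$ in each variable is uniquely solvable. By continuity, the nodes have disjoint cubic neighborhoods in $(0,1)^{d-1}$ with the following property. Any choice of one point from each neighborhood carries a cubature rule for the unit cube that is exact for these polynomials, with weights bounded by a fixed constant.

Tile $\R^{d-1}$ by cubes of side $\ell=n^{-1/d}$ and keep the tiles that meet $K$. They lie in a fixed compact subset of $\X$. Place scaled copies of the neighborhoods in each tile. By Assumption \ref{ass:X}, the expected number of design points in each copy is at least $2cn^{1/d}$ for some $c>0$. Let $N$ be the smallest of the actual counts and let $\Omega_n=\{N\ge cn^{1/d}\}$. Chernoff's inequality and a union bound give $\P(\Omega_n)\to1$. In each tile, form $N$ disjoint sets of nodes and average their cubature rules. Unused observations get weight zero. On $\Omega_n$ we have $|w_i|\lesssim\ell^{d-1}/N\lesssim n^{-1}$. A Taylor expansion on each tile bounds the total error by a multiple of $\ell^{3d}\|G\|_{C^{3d}}$. This proves \eqref{cub}.

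Apply \eqref{cub} to $G(\bx)=\E\,k_\psi(\langle\bbeta_1-\bt,\widetilde\bx\rangle/h,\bx)$. By \eqref{inv}, $\int G=h^dI_{\bt,h}(\psi)$. Since $\|\bbeta_1-\bt\|\le3$ and $3d\le2(2d-1)$, we have $\|G\|_{C^{3d}}\lesssim h^{-3d}\le n^2$. The squared conditional bias is therefore $\lesssim h^{-2d}n^{-2}\le h^{1-2d}/n$. The conditional density of $Y_i$ given $\bX_i=\bx$ is $\int f(y-\langle\bb',\bx\rangle,\bb')\,d\bb'\le2^{d-1}M$. Hence the conditional variance is $\lesssim h^{-2d}\sum_iw_i^2h\lesssim h^{1-2d}/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Put
\[
m=\Big\lfloor\frac{\log n}{32d}\Big\rfloor,\qquad
\tau_0=\frac m{2e^2\|\widetilde\bx_0\|},\qquad
h=\frac{2\|\widetilde\bx_0\|}{L_n\tau_0},
\]
so that $h$ is of order $1/(L_n\log n)$. Fix $\bxi\in B_{1/h}$. Define $\bxi(z)=\bxi\pm z\tau_0\widetilde\bx_0$, with the plus sign if $\xi_1\ge0$ and the minus sign otherwise. For $z\in[1,2]$ we can write $\bxi(z)=\tau\widetilde\bx$, where $\tau_0\le|\tau|\lesssim\log^2n$ and
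\[
\|\bx-\bx_0\|=\|\bxi'-\xi_1\bx_0\|/|\tau|\le L_n/2.
\]
Estimate $F(z)=\F f(\bxi(z))$ by the average of $e^{-i\tau Y_k}$ over the $k$ with $\|\bX_k-\bx\|\le n^{-1/(2d)}$, and by zero if there is no such $k$. The number $N$ of these indices is binomial with mean $\gtrsim n^{1/4}$. By \eqref{slice} and since $\F f$ is $1$-Lipschitz, the mean absolute error is at most
\[
|\tau|n^{-1/(2d)}+\E\sqrt{2/(N+1)}\lesssim n^{-1/(8d)}.
\]

Interpolate these estimates at $z_j=1+j/m$, $j=0,\ldots,m$, by a polynomial of degree $m$, and let $\widehat F(\bxi)$ be its value at $z=0$. As $|F^{(m+1)}|\le(m/(2e^2))^{m+1}$, the interpolation error of $F$ at zero is at most
\[
(m/e^2)^{m+1}/(m+1)!\le e^{-m-1}\le n^{-1/(32d)}.
\]
The absolute values of the Lagrange weights sum to at most
\[
\sum_{j=0}^m\frac{(2m)^m}{j!\,(m-j)!}\le(4e)^m\le n^{3/(32d)}.
\]
Therefore $\E|\widehat F(\bxi)-\F f(\bxi)|\lesssim n^{-1/(32d)}$ uniformly on $B_{1/h}$. Let $\widehat f$ be the real part of the inverse Fourier transform of $\F\varphi(h\,\cdot)\widehat F$. Then
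\[
\E\|\widehat f-f*\varphi_h\|_\infty\lesssim h^{-d}n^{-1/(32d)}=o(h^s).
\]

Let $\bz_0$ be the lexicographically first maximizer of $\widehat f$ on $B_1$. Assumption \ref{ass:f} implies $\bb_0\in B_1$ and, for all $\bb$,
\[
\underline u\min(\|\bb-\bb_0\|,\rho)^s\le f(\bb_0)-f(\bb)\lesssim\|\bb-\bb_0\|^s.
\]
The upper bound gives $f(\bb_0)-f*\varphi_h(\bb_0)\lesssim h^s$. Since $\varphi$ is even, at least half of the mass of $\varphi_h(\bz-\cdot)$ lies at distance at least $\|\bz-\bb_0\|$ from $\bb_0$. The lower bound thus gives
\[
f(\bb_0)-f*\varphi_h(\bz)\ge\tfrac12\underline u\min(\|\bz-\bb_0\|,\rho)^s.
\]
It follows that $\|\bz_0-\bb_0\|\lesssim h$ on the event $\|\widehat f-f*\varphi_h\|_\infty\le h^s$, whose probability tends to one uniformly in $f$.
\end{proof}

\section{Proofs related to the multiscale search}

\begin{proof}[Proof of Lemma \ref{lem:margin}]
Let $U(\bb)=f(\bb_0)-f(\bt+h\bb)$. Since $\int\psi=0$, we have $I_{\bt,h}(\psi)=\int(\psi^--\psi^+)U$. On $B_{\rho/h}(\bv)$ the function $U$ lies between $h^su(\cdot-\bv)$ and $\kappa h^su(\cdot-\bv)$. Elsewhere $0\le U\le M$. The family $\Psi$ is bounded in the Schwartz space, so the integral of $|\psi|(1+u(\cdot-\bv))$ outside $B_{\rho/h}(\bv)$ is $\lesssim h^{s+1}$.
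\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
We have
\[
|J_\kappa(\psi,\bv)-J_\kappa(\psi,\bv^*)|\le\kappa\int|\psi(\bb)|\,|u(\bb-\bv)-u(\bb-\bv^*)|\,d\bb.
\]
The functions $\psi_\bv$ decay rapidly, uniformly in $\bv$. Hence there are $\eta>0$ and $\ve\in(0,1]$ such that $J_\kappa(\psi_\bv,\bv^*)\ge2\eta$ whenever $\|\bv^*-\bv\|\le\ve$.

Let $\by_j$ be a point of the $j$th lattice closest to $\bb_0$, so that $\|\by_j-\bb_0\|\le\ve r_j/8$. Let $E_j$ be the event that $\by_j$ beats every point of this lattice whose distance from $\by_j$ lies in $[r_j/4,4r_j]$. The comparisons involved are nonrandom, and their number is bounded by a constant. In each of them $\by_j=\bt+h\bv$ with $r_j/8\le h\le2r_j$, so $\bb_0=\bt+h\bv^*$ with $\|\bv^*-\bv\|\le\ve$. Since $r_0\to0$, Lemma \ref{lem:margin} gives $I_{\bt,h}(\psi_\bv)\ge\eta h^s$. By Lemma \ref{lem:T} and Chebyshev's inequality,
\begin{equation}\label{stage}
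\P_f(E_j^c\cap\Omega_n)\lesssim\frac1{nr_j^{2s+2d-1}},\qquad j\le j_n.
\end{equation}

Suppose that $\|\bz_j-\bb_0\|\le r_j$ and that $E_j$ occurs. Then $\by_j$ is a candidate and beats all candidates at distance at least $r_j/4$. The same is then true of $\bz_{j+1}$. These two points cannot beat each other, so $\|\bz_{j+1}-\by_j\|<r_j/4$. Thus $\|\bz_{j+1}-\bb_0\|\le r_{j+1}$.

Given $\Lambda\ge8$, let $j^*\le j_n+1$ be the first index with $r_{j^*}<\Lambda h_n$. If $\|\bz_0-\bb_0\|\le r_0$ and $E_j$ occurs for all $j<j^*$, then $\|\bz_{j^*}-\bb_0\|\le r_{j^*}$. The later stages move the estimate by at most $\sum_{j\ge j^*}2r_j=4r_{j^*}$, whatever their outcome. Lemma \ref{lem:pilot} and summation of \eqref{stage} yield
\[
\sup_f\P_f\big(\|\widehat\bb-\bb_0\|>5\Lambda h_n\big)\lesssim\Lambda^{-(2s+2d-1)}+o(1).\qedhere
\]
\end{proof}

We use the following formula (Gel'fand and Shilov, 1964, Chapter II). For $u(\bb)=\|A\bb\|^s$, the distribution $\F u$ is given off the origin by
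\begin{equation}\label{riesz}
\F u(\bxi)=\frac{2^{s+d}\pi^{d/2}\,\Gamma((s+d)/2)}{\Gamma(-s/2)\,|\det A|}\,\|A^{-\top}\bxi\|^{-s-d}.
\end{equation}
The constant is zero exactly if $s$ is an even integer, and it is negative for $0<s<2$.

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
For $\by\in B_2$ put $\psi^\by=\psi_0-\psi_0(\cdot-\by)$. These functions form a bounded family of visible functions. By \eqref{riesz},
\[
J_1(\psi^\by,\mathbf 0)=\frac1{(2\pi)^d}\int\F\psi_0(\bxi)\,|\F u(\bxi)|\,(1-\cos\langle\by,\bxi\rangle)\,d\bxi,
\]
which is continuous in $\by$ and positive for $\by\ne\mathbf 0$. Hence there are $\kappa>1$ and $\eta>0$ such that $J_\kappa(\psi^\by,\mathbf 0)\ge3\eta$ for $1/2\le\|\by\|\le2$. For these $\by$ and all $h\le r_0$, Lemma \ref{lem:margin} gives
\begin{equation}\label{gap}
I_{\bb_0,h}(\psi_0)-I_{\bb_0+h\by,h}(\psi_0)=I_{\bb_0,h}(\psi^\by)\ge2\eta h^s.
\end{equation}

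Let $h=r_j$ and $Z(\by)=T_{\bb_0+h\by,h}(\psi_0)-I_{\bb_0+h\by,h}(\psi_0)$. By \eqref{inv}, the derivative $\partial^\alpha Z$ is the same expression with $(-1)^{|\alpha|}\partial^\alpha\psi_0$ in place of $\psi_0$. Sobolev's inequality gives
\[
\sup_{B_2}Z^2\lesssim\sum_{|\alpha|\le d}\int_{B_2}(\partial^\alpha Z)^2.
\]
By Lemma \ref{lem:T}, the event $E_j=\{\sup_{B_2}|Z|<\eta r_j^s\}$ therefore satisfies \eqref{stage}. If $\|\bz_j-\bb_0\|\le r_j$, then $\bb_0\in B_{r_j}(\bz_j)\subset B_{2r_j}(\bb_0)$. On $E_j$, inequality \eqref{gap} then forces $\|\bz_{j+1}-\bb_0\|\le r_{j+1}$. The last paragraph of the proof of Lemma \ref{lem:pair} shows that $h_n$ is attained. It is the minimax rate by Proposition \ref{prop:all}.

The same $\kappa$ works for all positive multiples of $u$. A density as in the second assertion belongs to $\M(\kappa^{-1/2}u,\kappa)$ if $\rho$ is small and $M$ is large. This proves the second assertion.
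\end{proof}

\section{Construction of the test functions}

Write $\|\mu\|_{(s)}=\int(1+\|\bb\|)^s\,|\mu|(d\bb)$. This norm is submultiplicative under convolution, and $J_\kappa(\cdot,\bv)$ is Lipschitz with respect to it, uniformly in $\bv\in\sd$. The function $S_\bv$ is even and comparable to $(1+\|\bb\|)^s$. The function $D_\bv$ is odd, and $D_\bv/S_\bv\to0$ at infinity because $u$ is homogeneous and continuous. For odd $\mu$, substituting $\mu^\pm=(|\mu|\pm\mu)/2$ gives
\begin{equation}\label{Jodd}
4J_\kappa(\mu,\bv)=-(\kappa+1)\int D_\bv\,d\mu-(\kappa-1)\int S_\bv\,d|\mu|.
\end{equation}

\begin{lem}\label{lem:dual}
Let $\X$ be nonempty, open, bounded and convex, let $\kappa\ge1$ and $\bv\in\sd$. There is an odd visible $\psi$ with $J_\kappa(\psi,\bv)>0$ if and only if $\Delta_\bv>(\kappa-1)/(\kappa+1)$. Moreover, the infimum defining $\Delta$ is attained.
\end{lem}

\begin{proof}
A visible $\psi$ annihilates $\cG$, so $-\int D_\bv\psi\le\Delta_\bv\int S_\bv|\psi|$. By \eqref{Jodd} the condition on $\Delta_\bv$ is necessary.

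Assume now that it holds. Consider the space of odd continuous functions $g$ with $g/S_\bv\to0$ at infinity, normed by $\sup|g|/S_\bv$. In this space $D_\bv$ has distance $\Delta_\bv$ from $\cG$. The Hahn--Banach and Riesz theorems provide an odd signed measure $\mu$ that annihilates $\cG$ and satisfies
\[
\int S_\bv\,d|\mu|\le1,\qquad\int D_\bv\,d\mu=-\Delta_\bv.
\]
Thus $J_\kappa(\mu,\bv)>0$, and $\F\mu$ vanishes outside $\overline\cC$. We turn $\mu$ into a visible function in three steps. Each step preserves oddness and a positive margin.

{\it Step 1: the boundary of the cone and high frequencies.} Fix $\bx_0\in\X$. For $0<\ve<1$, let $P_\ve\bxi=(\xi_1,(1-\ve)\bxi'+\ve\xi_1\bx_0)$. By convexity, $P_\ve\overline\cC\subset\cC\cup\{\mathbf 0\}$. Let $\mu_\ve$ be the image of $\mu$ under $P_\ve^{-\top}$ and put $\psi_1=\mu_\ve*\varphi_\ve$. Then
\[
\F\psi_1(\bxi)=\F\mu(P_\ve^{-1}\bxi)\,\F\varphi(\ve\bxi)
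\]
has compact support in $\cC\cup\{\mathbf 0\}$. Since $|\psi_1|\le|\mu_\ve|*\varphi_\ve$, dominated convergence in \eqref{Jodd} gives $\liminf_{\ve\to0}J_\kappa(\psi_1,\bv)\ge J_\kappa(\mu,\bv)$. Fix $\ve$ such that $J_\kappa(\psi_1,\bv)>0$.

{\it Step 2: low frequencies.} Let $k=\lfloor s\rfloor$. As $\|\psi_1\|_{(s)}<\infty$, the function $\F\psi_1$ is $k$ times continuously differentiable. It vanishes on the open complement of $\overline\cC$, whose closure contains the origin. Hence $\psi_1$ annihilates all polynomials of degree at most $k$.

Let $\Phi$ be a real even Schwartz function with $\F\Phi=1$ on $B_1$, and let $\Phi_H=H^{-d}\Phi(\cdot/H)$. The Taylor remainder satisfies
\[
Q(\by):=\Big\|\Phi(\cdot-\by)-\sum_{|\alpha|\le k}\frac{(-\by)^\alpha}{\alpha!}\partial^\alpha\Phi\Big\|_{(s)}\lesssim\min(\|\by\|^{k+1},\|\by\|^s).
\]
This follows from Taylor's formula if $\|\by\|\le1$ and from the triangle inequality otherwise. Using the vanishing moments, we obtain for $H\ge1$
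\begin{align*}
\|\psi_1*\Phi_H\|_{(s)}&\le H^s\int Q(\bb/H)|\psi_1(\bb)|\,d\bb\\
&\lesssim\int\min(\|\bb/H\|^{k+1-s},1)\,\|\bb\|^s|\psi_1(\bb)|\,d\bb.
\end{align*}
The right side tends to zero as $H\to\infty$. For large $H$, the function $\psi_2=\psi_1-\psi_1*\Phi_H$ therefore has a positive margin, and $\F\psi_2$ has compact support in $\cC$.

{\it Step 3: smoothness.} Put $\psi=\psi_2\,\varphi(\ve'\cdot)/\varphi(\mathbf 0)$. For small $\ve'$, the function $\F\psi$ is smooth with compact support in $\cC$. Since $\|\psi-\psi_2\|_{(s)}\to0$ as $\ve'\to0$, the margin stays positive.

Finally, $J_\kappa(\psi,\cdot)$ is continuous. By the equivalence just proved, $\{\bv:\Delta_\bv>a\}$ is open for every $a\in[0,1)$. As $0\le\Delta_\bv\le1$, the map $\bv\mapsto\Delta_\bv$ is lower semicontinuous and attains its infimum.
\end{proof}

\begin{lem}\label{lem:second}
Let $u(\bb)=\|A\bb\|^s$ be elliptical with $0<s<2$, and let $1\le\kappa<2^{1-s/2}$. There are $L>0$ and odd functions $(\psi_\bv)_{\bv\in\sd}$ with $\psi_{-\bv}=-\psi_\bv$ and $\inf_\bv J_\kappa(\psi_\bv,\bv)>0$ that form a bounded family of visible functions whenever $\X\supset B_L$.
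\end{lem}

\begin{proof}
Put $\ell=2\|A\bv\|/\|A\be_1\|$, so that $u(\ell\be_1)=u(2\bv)$. With $\delta_\bz$ the point mass at $\bz$, define
\[
\mu_\bv=(2\delta_{\mathbf 0}-\delta_{\ell\be_1}-\delta_{-\ell\be_1})*(\delta_\bv-\delta_{-\bv})=\nu_1-\nu_2,
\]
where
\[
\nu_1=2\delta_\bv+\delta_{-\bv+\ell\be_1}+\delta_{-\bv-\ell\be_1},\qquad
\nu_2=2\delta_{-\bv}+\delta_{\bv+\ell\be_1}+\delta_{\bv-\ell\be_1}.
\]
We have $\int u(\cdot-\bv)\,d\nu_2=4u(2\bv)$. The parallelogram law and the concavity of $t\mapsto t^{s/2}$ give
\[
\int u(\cdot-\bv)\,d\nu_1=u(2\bv-\ell\be_1)+u(2\bv+\ell\be_1)\le2^{1+s/2}u(2\bv).
\]
Consequently,
\begin{equation}\label{key}
\int u(\cdot-\bv)\,d(\nu_2-\kappa\nu_1)\ge2^{1+s/2}u(2\bv)\,(2^{1-s/2}-\kappa).
\end{equation}
For any nonnegative measures $\nu_1,\nu_2$, the left side of \eqref{key} is at most $J_\kappa(\nu_1-\nu_2,\bv)$. Apply this to $\nu_1*\varphi_\ve$ and $\nu_2*\varphi_\ve$. Since $u*\varphi_\ve\to u$ locally uniformly, we can fix $\ve$ with $\inf_\bv J_\kappa(\mu_\bv*\varphi_\ve,\bv)>0$.

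Let $\Phi$ be a real even Schwartz function on $\R$ whose Fourier transform equals one on $[-1,1]$. Let $\lambda_H$ be the signed measure on the $b_1$-axis with density $H^{-1}\Phi(\cdot/H)$, and set
\[
\psi_\bv=\mu_\bv*\varphi_\ve*(\delta_{\mathbf 0}-\lambda_H).
\]
For $H\ge1$, the second difference of $H^{-1}\Phi(\cdot/H)$ with lag $\ell$ is $\lesssim H^{-3}(1+|z|/H)^{-4}$ at the point $z$. Hence $\|\psi_\bv-\mu_\bv*\varphi_\ve\|_{(s)}\lesssim H^{s-2}$ uniformly in $\bv$, and the margin stays uniformly positive for a large fixed $H$. The functions $\F\psi_\bv$ are bounded in every $C^k$-norm and supported in $\{\|\bxi\|\le1/\ve,\ |\xi_1|\ge1/H\}$. We may take $L=H/\ve$.
\end{proof}

\section{Construction of the hypotheses}\label{app:lower}

Fix a smooth even function $\Pi$ with values in $[0,1]$ that equals one on $B_{3/4}$ and vanishes outside $B_1$. Put $p_0=\int\Pi$. We take $M_0=3/(2p_0)$ and choose $\rho_0\le1/4$ such that $2\kappa\overline u\rho_0^s\le1/(2p_0)$. Write $\|g\|_R=\sup_{\btheta}\|Rg(\cdot,\btheta)\|_{L^2(\R)}$.

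\begin{lem}\label{lem:two}
Let $\kappa>1$ and $\bv\in\sd$. Suppose that $g=g_1+g_2$ satisfies
\begin{equation}\label{fit}
|D_\bv-g|\le\frac{\kappa-1}{\kappa+1}\,S_\bv,
\end{equation}
where $g_1=\sum_ja_j\sin\langle\bxi_j,\cdot\rangle$ with $\sum_j|a_j|<\infty$, and $g_2$ is odd, continuous and compactly supported. Let $\omega_n\in(0,1]$ satisfy
\[
n\P\big(\dist(\bxi_j,\R\widetilde\bX_1)<\omega_n\text{ for some }j\big)\to0.
\]
There are constants $c_0=c_0(d,\rho)>0$ and $C_0=C_0(d,\kappa)$ such that, for every sequence $0<h\le c_0\omega_n/\log n$,
\[
\inf_{\widehat\bb}\sup_{f\in\M(u,\kappa)}\P_f\big(\|\widehat\bb-\bb_0\|\ge h\big)\ge\frac12-C_0\|g_2\|_R\sqrt{nh^{2s+2d-1}}-o(1).
\]
\end{lem}

\begin{proof}
{\it Step 1: the perturbation.} We use a classical cut-off function (cf.\ H\"ormander, 1990, Section 1.4). Let $N=\lceil\log n\rceil$. Convolve the indicator of $B_{3\rho/4}$ with $N$ copies of a fixed smooth radial probability density, each rescaled to have support in $B_{\rho/(4N)}$. The result $\chi$ is even, takes values in $[0,1]$, equals one on $B_{\rho/2}$ and vanishes outside $B_\rho$. Putting one derivative on each factor gives $\|\partial_\by^N\chi\|_\infty\le(C_1N)^N$ for all $\by\in\sd$, where $C_1=C_1(d,\rho)$. Define
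\[
G(\bb)=\frac{\kappa+1}2\,h^sg(\bb/h)\chi(\bb),
\]
and split $G=G_1+G_2$ according to $g=g_1+g_2$.

{\it Step 2: two densities that differ by $G$.} Let $\zeta$ be smooth and nondecreasing on $[0,\infty)$, bounded by $2\overline u\rho^s$, eventually constant, and equal to the identity on $[0,\overline u\rho^s]$. The function $q=\zeta\circ u$ is even and uniformly continuous. It equals $u$ on $B_\rho$ and satisfies $q(\bb)\ge\underline u\min(\|\bb\|,\rho)^s$. Put $q_\pm=q(\cdot\mp h\bv)$ and
\[
\vartheta=\frac{2G-(\kappa+1)(q_+-q_-)}{(\kappa-1)(q_++q_-)},\qquad
U_\pm=q_\pm\Big(\frac{\kappa+1}2\pm\frac{\kappa-1}2\,\vartheta\Big).
\]
The function $\vartheta$ is odd. On $B_{\rho/2}$ we have $|\vartheta|\le1$ by \eqref{fit} and homogeneity. Outside $B_{\rho/2}$ the numerator tends to zero uniformly as $h\to0$, while the denominator stays bounded from below. Thus $|\vartheta|\le1$ everywhere for large $n$. It follows that
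\[
q_\pm\le U_\pm\le\kappa q_\pm,\qquad U_+-U_-=G,\qquad U_-(\bb)=U_+(-\bb).
\]

Set $f_\pm=(a-U_\pm)\Pi$ with $a=(1+\int U_+\Pi)/p_0$. Since $0\le U_\pm\le1/(2p_0)$, both functions are densities, bounded by $M_0$ and at least $1/(2p_0)$ on $B_{3/4}$. Moreover, $f_\pm(\pm h\bv)=a$ and $a-f_\pm\ge U_\pm$, with equality on $B_{3/4}$. Hence $f_\pm\in\M(u,\kappa)$ with modes $\pm h\bv$, and $f_--f_+=G$.

{\it Step 3: the distance between the laws.} Let $\btheta\in\sd$ satisfy $\dist(\bxi_j,\R\btheta)\ge\omega_n$ for all $j$. The projection of $\bxi_j$ onto $\btheta^\perp$ then has length at least $\omega_n$. Integrate by parts $N$ times in the direction of this projection, within the hyperplane $\{\langle\bb,\btheta\rangle=y\}$. With $c_0=1/(2eC_1)$ this gives
\[
|RG_1(y,\btheta)|\lesssim\sum_j|a_j|\,(C_1Nh/\omega_n)^N\lesssim e^{-N}\le n^{-1}.
\]
For large $n$, $\chi=1$ on the support of $g_2(\cdot/h)$. By scaling,
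\[
\|G_2\|_R=\frac{\kappa+1}2\,h^{s+d-1/2}\|g_2\|_R.
\]

The function $RG(\cdot,\btheta)$ vanishes outside $[-1/4,1/4]$. On this interval $Rf_+(\cdot,\btheta)$ is bounded from below by a positive constant depending only on $d$. The $\chi^2$-divergence, and hence the Kullback--Leibler divergence, of $Rf_-(\cdot,\btheta)$ from $Rf_+(\cdot,\btheta)$ is therefore at most
\[
C(d,\kappa)\,h^{2s+2d-1}\|g_2\|_R^2+O(n^{-2}).
\]
With probability tending to one, all $n$ directions $\widetilde\bX_i/\|\widetilde\bX_i\|$ satisfy the condition on $\btheta$. Pinsker's inequality, applied conditionally on the design, bounds the total variation distance between the laws of the sample by $2C_0\|g_2\|_R\sqrt{nh^{2s+2d-1}}+o(1)$. The two modes have distance $2h$, and Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) completes the proof.
\end{proof}

\begin{lem}\label{lem:wave}
Let $u(\bb)=\|A\bb\|^s$ be elliptical with $0<s\le2$. If $\kappa>1$ and $\kappa\ge2^{1-s/2}$, then \eqref{fit} holds for some $\bv\in\sd$ and some $g(\bb)=\sum_{j\ge1}a_j\sin(j\omega b_2)$ with $\omega>0$ and $\sum_j|a_j|<\infty$.
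\end{lem}

\begin{proof}
Choose $\bv\in\sd$ and $\lambda>0$ with $A^\top A\bv=\lambda\be_2$. Put $\sigma=s/2$, $P=\|A(\bb-\bv)\|^2$ and $Q=\|A(\bb+\bv)\|^2$, so that $Q-P=4\lambda b_2$. Let
\[
W(\bb)=\kappa P^\sigma-Q^\sigma=\frac{\kappa+1}2D_\bv(\bb)+\frac{\kappa-1}2S_\bv(\bb).
\]
If $b_2\ge0$, subadditivity gives $Q^\sigma\le P^\sigma+(Q-P)^\sigma$. If $b_2<0$, concavity gives $Q^\sigma+(P-Q)^\sigma\le2^{1-\sigma}P^\sigma\le\kappa P^\sigma$. In both cases
\[
W(\bb)\ge\gamma_0(b_2),\qquad\text{where }\gamma_0(z)=-\operatorname{sgn}(z)\,|4\lambda z|^\sigma.
\]

Since $\kappa>1$, the function $W$ grows like $\|\bb\|^{2\sigma}$. Hence there is $Z>0$ such that $W(\bb)\ge|\gamma_0(b_2)|$ whenever $|b_2|\ge Z$. Multiply $\gamma_0$ by a smooth even function with values in $[0,1]$ that equals one on $[-Z,Z]$ and is supported in $(-2Z,2Z)$. Let $\gamma$ be the $4Z$-periodic extension of the product. Then $\gamma=\gamma_0$ on $[-Z,Z]$ and $|\gamma|\le|\gamma_0|$ on $\R$, so $\gamma(b_2)\le W(\bb)$ for all $\bb$.

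Applying this inequality at $\bb$ and at $-\bb$ shows that $g(\bb)=2\gamma(b_2)/(\kappa+1)$ satisfies \eqref{fit}. A periodic function of bounded variation which is H\"older continuous of some positive order has an absolutely convergent Fourier series (Zygmund, 2002, Chapter VI, Section 3). This applies to the odd function $\gamma$.
\end{proof}

For $s=2$ the function $\gamma$ is smooth, and so are all elements of $\cG$. If $u(\bb)=c\|\bb\|^2$ and $g$ is smooth, then $\vartheta$ and $f_\pm$ are smooth. Near the modes, $U_\pm$ is $\|\bb\mp h\bv\|^2$ times a smooth positive function. This verifies the claim about the Hessians in Section \ref{sec:cons}.

\section{Proofs of Proposition \ref{prop:all} and Theorems \ref{thm:gauss}--\ref{thm:kstar}}

\begin{proof}[Proof of Proposition \ref{prop:all}]
Fix $\bv\in\sd$. Let $g_2$ be $D_\bv$ times an even continuous cut-off function that equals one on a large ball. Since $D_\bv/S_\bv\to0$ at infinity, $\sup|D_\bv-g_2|/S_\bv$ can be made arbitrarily small. Apply Lemma \ref{lem:two} with $g_1=0$, $\omega_n=1$ and $h=ch_n$ for a small $c>0$.
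\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Part (i) follows from Lemmas \ref{lem:second} and \ref{lem:pair} and Proposition \ref{prop:all}.

For (ii), take $g_1$ from Lemma \ref{lem:wave} and $g_2=0$. Since
\[
\dist(\be_2,\R\widetilde\bX_1)^2=1-\frac{X_{1,2}^2}{\|\widetilde\bX_1\|^2}\ge\frac1{1+X_{1,2}^2},
\]
Lemma \ref{lem:two} applies with $\omega_n=\min(\omega,1)/(2L_n)$.

In (iii), the lower bound is part (ii) with $L_n$ a large multiple of $\sqrt{\log n}$. For the upper bound, use Lemma \ref{lem:pilot} with $\bx_0=\E\bX_1$ and $L_n$ a small multiple of $\sqrt{\log n}$. The Gaussian density is then at least $n^{-1/4}$ on $B_{L_n}(\bx_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bdd}]
We first show that $\Delta<1$. Take $\bv=\be_2$ and $g(\bb)=-\ve\sin(\pi b_2/2)$, which belongs to $\cG$ because $\X$ is bounded. The ratio $|D_\bv|/S_\bv$ equals one only at $\pm\bv$ and tends to zero at infinity. On fixed small neighborhoods of $\pm\bv$ we have $|D_\bv-g|\le|D_\bv|-\ve/2$ for small $\ve$. Outside these neighborhoods the ratio is bounded away from one. Hence $\sup|D_\bv-g|/S_\bv<1$ for small $\ve$.

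(i) Here $(\kappa-1)/(\kappa+1)<\Delta$. By Lemma \ref{lem:dual}, every $\bv$ admits an odd visible $\psi$ with $J_\kappa(\psi,\bv)>0$. By continuity and compactness, finitely many such functions suffice for all $\bv$, with a uniformly positive margin. Formula \eqref{Jodd} gives $J_\kappa(-\psi,-\bv)=J_\kappa(\psi,\bv)$, so we can arrange $\psi_{-\bv}=-\psi_\bv$. The claim follows from Lemma \ref{lem:pair} and Proposition \ref{prop:all}.

(ii) Here \eqref{fit} holds for some $\bv$ and some $g\in\cG$. The finitely many frequencies of $g$ have positive distance from $\overline\cC$, which contains $\R\widetilde\bX_1$ almost surely. Lemma \ref{lem:two} with $g_2=0$ and constant $\omega_n$ gives the lower bound. Lemma \ref{lem:pilot} with constant $L_n$ gives the upper bound.

(iii) Choose $\bv$ with $\Delta_\bv=\Delta>0$. As in the proof of Proposition \ref{prop:all}, fix an odd continuous $g^*$ with compact support and $|D_\bv-g^*|\le\frac12\Delta S_\bv$. For $0<\ve<1$, choose $g^\ve\in\cG$ with $|D_\bv-g^\ve|\le(1+\ve/2)\Delta S_\bv$. Then $g=(1-\ve)g^\ve+\ve g^*$ satisfies \eqref{fit}, with $g_2=\ve g^*$. For any $\Lambda>0$, Lemma \ref{lem:two} with $h=\Lambda h_n$ bounds the minimax probability of an error of at least $\Lambda h_n$ from below by
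\[
\frac12-C_0\,\ve\,\|g^*\|_R\,\Lambda^{s+d-1/2}-o(1).
\]
Since $\ve$ and $\Lambda$ are arbitrary, $h_n$ is not attainable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kstar}]
(i) The infimum defining $\Delta$ is attained, so $\kappa^*=1$ if and only if $\Delta_\bv=0$ for some $\bv$. By Lemma \ref{lem:dual} with $\kappa=1$, we have $\Delta_\bv=0$ if and only if $D_\bv$ annihilates all odd visible functions. As $D_\bv$ is real and odd, this means that
\[
\F D_\bv=-2i\sin\langle\bv,\cdot\rangle\,\F u
\]
vanishes on $\cC$. In that case homogeneity shows that $r^{-1}\sin(r\langle\bv,\cdot\rangle)\F u$ vanishes on $\cC$ for every $r>0$. Letting $r\to0$ gives $\langle\bv,\cdot\rangle\F u=0$ on $\cC$, that is, $\F(\partial_\bv u)=0$ on $\cC$. The converse holds because $\sin(z)/z$ is smooth.

(ii) The first claim follows from (i) and \eqref{riesz}. If $u(\bb)=u_1(b_1)+u_2(\bb')$, then $\partial_{\be_2}u$ does not depend on $b_1$. Its Fourier transform is supported in $\{\xi_1=0\}$, which does not meet $\cC$.

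(iii) Let $\kappa=2^{1-s/2}$. The function $g$ of Lemma \ref{lem:wave} is a uniform limit of elements of $\cG$, and $S_\bv$ is bounded from below. Hence $\Delta\le(\kappa-1)/(\kappa+1)$, which is $\kappa^*\le2^{1-s/2}$. Conversely, for any $1\le\kappa<2^{1-s/2}$, Lemmas \ref{lem:second} and \ref{lem:dual} show that $\kappa^*>\kappa$ once $\X$ contains a sufficiently large ball around the origin.
\end{proof}

\end{document}
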